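# Kelly Thresholds for Tracking Correlated Equilibria in Harmonic Games With Markov Switching Stakes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study repeated games in which a Markov chain only multiplies each agent's payoff by a positive factor, its stake. The polytope of correlated equilibria then never moves, and we ask whether agents with vanishing discounted regrets stay near it. Let the chain switch on $\kappa$ times the timescale rate of the learning step. In harmonic games, which include pairwise zero-sum network games with a completely mixed equilibrium, the agents stay near the polytope if $\kappa\Gamma_\star<1$. Here $\Gamma_\star$ is Kelly's optimal growth rate in a market whose prices are the reciprocal stakes. The threshold is sharp in every nonconstant two-agent zero-sum game with a completely mixed equilibrium. For regret matching with observed actions and negligible exploration, in any $2\times2$ game without a pure equilibrium, we find the exact threshold: $\Gamma_\star$ is replaced by the growth rate of a uniformly random portfolio. For smooth fictitious play in two-agent zero-sum games with a unique, completely mixed equilibrium, we locate the threshold for coarse correlated equilibria within a factor that depends only on the game. The failure results start from nonzero regrets and let the step-size vanish before the horizon grows.**

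***Index Terms*—Correlated equilibrium, harmonic game, Kelly criterion, Markov chain, regime switching, regret matching, stochastic approximation, tracking.**

## I. Introduction

Consider agents who adapt to a repeated game by a regret-based rule with constant step-size $\mu$, while a Markov chain changes the payoffs at rate $\rho=\kappa\mu$. In this setting, Namvar Gharehshiran, Krishnamurthy and Yin [1] ask that the discounted empirical distribution of play follow the polytope of *correlated equilibria* (CE) as it jumps. One expects the motion of the polytope to be the source of the difficulty.

We test this expectation when the polytope does not move. Suppose that the regime only multiplies each agent's payoff by a positive *stake*. A sensor, for example, may rank outcomes in the same way at all times but care more about them at some times than at others. Best replies, Nash equilibria and CE are then the same in every regime. *If there is nothing to track, do the agents stay in equilibrium?*

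*Main Results:* The answer depends on $\kappa$, because negative regret behaves like wealth. In a harmonic game, play transfers this wealth between agents without creating any. Each agent holds it in its own units, so a change of stakes revalues the holdings. Vanishing regret forbids debt, and discounting depreciates all holdings at rate $\mu$. The agents therefore run a self-financing portfolio, and they leave equilibrium when it grows faster than it depreciates. This leads to two kinds of results.

First, in every harmonic game, all processes of play with vanishing regrets stay near the CE polytope if $\rho\Gamma_\star<\mu$, where $\Gamma_\star$ is the Kelly growth rate (Theorem 3.1). This covers the algorithm of [1] on any graph, with suitably small exploration. The constant depends only on the stakes and the chain. It is optimal in each nonconstant two-agent zero-sum game with a completely mixed equilibrium, and in a class of two-action games on arbitrary connected graphs.

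Second, standard algorithms produce such growth without trying to. In a $2\times2$ game without a pure equilibrium, regret matching between neighbors with exploration $o(\mu)$ sweeps uniformly through all portfolios. This gives its threshold in closed form, for every irreducible chain (Theorem 3.2). In larger two-agent zero-sum games with a unique, completely mixed equilibrium, smooth fictitious play also fails beyond a finite $\kappa$ as soon as the ratio of the stakes varies (Theorem 3.3). All failure statements concern nonzero initial regrets, with $\mu\to0$ taken before the horizon tends to infinity.

*Literature:* Regret matching is due to Hart and Mas-Colell [2]. In [1], the step from small regrets to equilibrium is made with the regime frozen. Theorem 3.1 shows that this step can fail under switching even when the polytope is constant. We use none of the convergence results of [1].

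For general time-varying games, equilibrium gaps have been bounded in terms of the variation of the game [3]. Closer to our question, learning is known to misbehave in periodic zero-sum games [4]–[6], sometimes with an equilibrium that does not move [4], [5]. Parametric resonance has also been reported for primal–dual learning in nonstationary constrained decision problems [7]. These works treat particular dynamics. We know of no earlier sharp condition for all no-regret processes under Markov switching, nor of an exact threshold for regret matching.

Several ingredients are borrowed. Optimal growth is due to Kelly [8], growth by rebalancing is known as volatility pumping [9], and the uniform distribution on portfolios appears in [10]. Nau and McCardle [11] relate CE to the absence of arbitrage. With the regime frozen, our wealth is essentially the usual Lyapunov function of zero-sum learning [12]. The link between no-regret dynamics and fictitious play is developed in [13]. That switching can destabilize stable flows is shown in [14], and our use of an averaged logarithmic growth rate follows the approach of [15].

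*Organization:* Section II defines the game. Section III presents the algorithms and the theorems, which Section IV proves. Section V works out an example, and Section VI states what remains open. The Appendix verifies the regret properties of the algorithms.

## II. Markov Switched Game With Fixed Equilibria

The model has the following components.

1) *Base Game:* Agent $k\in\{1,\dots,K\}$ has $A^k\ge2$ actions and payoff $u^k(a)$ at the profile $a=(a^k,a^{-k})$. Functions of profiles are extended linearly to signed measures.

2) *Markov Chain:* The regime $\theta_n$ has transition matrix $I+\rho Q$, with $\rho=\kappa\mu$ and $\kappa>0$ fixed. The generator $Q=(q_{ij})$ is finite and irreducible, satisfies $|q_{ij}|\le1$, and has stationary law $\nu$.

3) *Stakes:* The payoff in regime $\theta$ is
$$U^k(a;\theta)=w_k(\theta)\,u^k(a),\qquad w_k(\theta)>0. \tag{1}$$

4) *Play:* The profiles $a_n$ are adapted to a filtration $(\mathcal F_n)$ with respect to which $\theta_n$ is Markov. Play may thus depend on past and present regimes, but cannot anticipate future ones. A *family* consists of one such process for each small $\mu$.

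5) *Harmonicity:* The base game is *harmonic* [16], [17] if there are completely mixed strategies $\sigma^k$ and weights $\omega_k>0$ such that
$$\sum_k\omega_k g_k(a)=0\ \text{ for all }a,\qquad g_k(a):=u^k(a)-u^k(\sigma^k,a^{-k}). \tag{2}$$
Replacing $(u^k,w_k)$ by $(\omega_ku^k,w_k/\omega_k)$, we take $\omega_k=1$.

*Remark 2.1:* Two classes of harmonic games will be used.

1) A game on a graph is *pairwise zero-sum* if $u^k(a)=\sum_{l\sim k}u^{kl}(a^k,a^l)$ and $u^{kl}(a^k,a^l)=-u^{lk}(a^l,a^k)$. If $\sigma$ is a completely mixed equilibrium, then
$$\sum_ku^k(\sigma^k,a^{-k})=-\sum_lu^l(a^l,\sigma^{-l})=-\sum_lu^l(\sigma)=0,$$
so (2) holds.

2) A $2\times2$ game without a pure equilibrium has a completely mixed equilibrium $\sigma$. Put $\zeta_k=I_{\{a^k=2\}}-\sigma^k(2)$. Then $g_k=c_k\zeta_1\zeta_2$ with $c_1c_2<0$, so (2) holds. Replacing $u^k$ by $g_k$ changes no regret. After rescaling, the game is therefore zero-sum with value zero and no zero entry.

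Below, $C$ and $c$ denote positive constants that may change from line to line. They do not depend on time, on $\mu$, or on the parameters $\delta$ and $\lambda$ introduced next.

## III. Staying in Equilibrium: Algorithms and Main Results

### A. Regrets and Collective Behavior

The conditional and unconditional regrets in the base game are
$$r^k(a)(i,j)=I_{\{a^k=i\}}\,[u^k(j,a^{-k})-u^k(a)]\quad(i\ne j),$$
$$s^k(a)(j)=u^k(j,a^{-k})-u^k(a).$$
The CE polytope of every regime is $\{z:r(z)\le0\}$. Let $\epsilon(z)$ be the largest entry of $r(z)^+$, that is, the least $\epsilon\ge0$ for which $z$ is a correlated $\epsilon$-equilibrium of the base game.

The agents' discounted regrets and the collective behavior evolve as
$$R^k_n=R^k_{n-1}+\mu\,[w_k(\theta_n)r^k(a_n)-R^k_{n-1}], \tag{3}$$
$$\bar z_n=\bar z_{n-1}+\mu\,[\mathbf e_{a_n}-\bar z_{n-1}], \tag{4}$$
where $\mathbf e_a$ is the point mass at $a$. Define $S^k_n$ as in (3), with $s^k$ in place of $r^k$. Initial values are deterministic and independent of $\mu$. With two actions, $R$ and $S$ have the same entries, and we identify them.

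We consider three properties of a family as $\mu\to0$:

- **(R)** $\sup_n\mathbb E|R_n^+|\to0$.
- **(R′)** $\sup_n\mathbb E|S_n^+|\to0$.
- **(M)** $\sup_n\mathbb E\,[S^k_n(a^k_{n+1})^-]\to0$ for every $k$.

Property (M) says that agents rarely choose an action that would have done clearly worse than their own past play. Together with (R′), it is a discounted form of the *mean-based* property of [18].

*Definition 3.1:* A family *tracks* if $\mathbb E\,\epsilon(\bar z_n)\to0$ whenever $\mu\to0$ and $\mu n\to\infty$. It *resonates* if
$$\liminf_{T\to\infty}\ \liminf_{\mu\to0}\ \frac\mu T\sum_{n\le T/\mu}\mathbb E\,\epsilon(\bar z_n)>0. \tag{5}$$
The *coarse* versions use $s$ in place of $r$ in the definition of $\epsilon$.

The limit in the definition of tracking is the one used in [1]. A family that resonates does not track. Since $s^k(z)(j)=\sum_{i\neq j}r^k(z)(i,j)$, coarse resonance implies resonance.

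### B. Regret-Based Algorithms

In both algorithms, the actions $a^k_{n+1}$ and the regime $\theta_{n+1}$ are conditionally independent given $\mathcal F_n$. We write $\psi^k_{n+1}$ for the conditional law of $a^k_{n+1}$.

**Algorithm 1** (*regret matching on a graph* [1]). The payoff $U^k=U^k_l+U^k_g$ has a local part and a global part. After each period, agent $k$ can evaluate the local part at each of its actions. It sees only the realized value of the global part. Fix $\xi>0$ and $\delta\in[0,1)$, and set $\hat R^k_0=R^k_0$.

*Step 1:* From $i=a_n^k$, move to $j\ne i$ with probability
$$P^k_n(i,j)=(1-\delta)\min\{\hat R^k_n(i,j)^+/\xi,\ 1/A^k\}+\delta/A^k. \tag{6}$$
Otherwise repeat $i$.

*Step 2:* Set $\hat R^k_n=\hat R^k_{n-1}+\mu(\hat r^k_n-\hat R^k_{n-1})$, where, with payoffs taken in regime $\theta_n$,
$$\hat r^k_n(i,j)=I_{\{a^k_n=i\}}\big[U_l^k(j,a_n^{-k})-U_l^k(a_n)\big]+\Big[\frac{\psi_n^k(i)}{\psi_n^k(j)}I_{\{a_n^k=j\}}-I_{\{a_n^k=i\}}\Big]U_g^k(a_n).$$
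The last term is omitted if there is no global payoff, as for two agents who are neighbors.

**Algorithm 2** (*unconditional smooth fictitious play* [19], discounted). Choose $j$ with probability $\psi^k_{n+1}(j)\propto\exp(S^k_n(j)/\lambda)$.

*Proposition 3.1:* The following hold in every base game.

1) Algorithm 1 satisfies (R) if $R_0\le0$, $\delta\to0$, and either $\mu/\delta\to0$ or there are no global payoffs.
2) It also satisfies (M) if $R_0\le0$, each agent has two actions, there are no global payoffs, $\delta/\mu\to0$, and $S^k_0(a_0^k)=0$ for all $k$.
3) Algorithm 2 satisfies (R′) and (M) if $\max_jS_0^k(j)=0$ for all $k$, $\lambda\to0$, and $\mu/\lambda\to0$.

*Proof:* See the Appendix. ■

### C. Growth Rates of the Stake Market

Imagine $K$ assets with prices $1/w_k(\theta)$. For a probability vector $b$, called a portfolio, put
$$f_i(b)=\sum_{j\ne i}q_{ij}\log\sum_kb_k\frac{w_k(i)}{w_k(j)}. \tag{7}$$
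This concave function is the logarithmic growth rate of $b$ in regime $i$. Stationarity of $\nu$ gives $\sum_i\nu_if_i(b)=0$ when $b$ holds a single asset. The *Kelly rate* is
$$\Gamma_\star=\sum_i\nu_i\max_bf_i(b).$$

For $K=2$, identify $b$ with $b_1\in[0,1]$ and put $d_{ij}=\frac12\log\frac{w_1(i)w_2(j)}{w_1(j)w_2(i)}$. Using stationarity again,
$$\begin{aligned}\Gamma_{1/2}&:=\sum_i\nu_if_i(\tfrac12)=\sum_{i\ne j}\nu_iq_{ij}\log\cosh d_{ij},\\ \Gamma_{\rm u}&:=\sum_i\nu_i\int_0^1f_i(b)\,db=\sum_{i\ne j}\nu_iq_{ij}\,(d_{ij}\coth d_{ij}-1),\end{aligned} \tag{8}$$
with $0\coth0=1$. By concavity, $\Gamma_{\rm u}\le\Gamma_{1/2}\le\Gamma_\star$. All three are positive unless $w_1/w_2$ is constant.

### D. Main Results: From Portfolio Growth to Collective Behavior

*Theorem 3.1:* Let the base game be harmonic.

1) If $\kappa\Gamma_\star<1$, every family satisfying (R) tracks.
2) Suppose that $\kappa\Gamma_\star>1$, and that the base game has a completely mixed equilibrium and is one of the following:
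   - (a) a nonconstant two-agent zero-sum game;
   - (b) a two-action pairwise zero-sum game on a connected graph, in which no edge payoff is a sum of functions of one action each.

   Then some family satisfying (R), with $R_0\ne0$, resonates.

*Theorem 3.2:* Let the base game be a $2\times2$ game without a pure equilibrium, and let a family satisfy (R) and (M). If $\kappa\Gamma_{\rm u}<1$, the family tracks. If $\kappa\Gamma_{\rm u}>1$ and $R_0\ne0$, it resonates.

For the third theorem, let $B$ be agent 1's payoff matrix in a two-agent zero-sum game, minus the value. Let $B^\dagger$ be its Moore–Penrose inverse, and let $\|B\|$ be its largest absolute entry. Given a completely mixed equilibrium $\sigma$, the sets $Y_k=\{y:\sigma^k\cdot y=0,\ \max_jy(j)\le1\}$ are compact. Put
$$\beta=\max_{y^1\in Y_1,\ y^2\in Y_2}|(y^2)^\top B^\dagger y^1|,\qquad N=2+\beta\|B\|.$$

*Theorem 3.3:* Let the base game be a two-agent zero-sum game whose equilibrium is unique and completely mixed. Let a family satisfy (R′) and (M). If $\kappa\Gamma_{1/2}<1$, the family tracks coarsely. If $\kappa\Gamma_{1/2}>N$ and $S_0\ne0$, it resonates coarsely.

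*Interpretation:* Theorem 3.1 determines when small regrets certify equilibrium. The family in its second part is centrally coordinated and observes the regime. Theorems 3.2 and 3.3 need no such help: by Proposition 3.1, they apply to ordinary algorithms that know nothing about the chain. The lower bound that we obtain in (5) does not depend on how small the nonzero initial regrets are.

## IV. Proof of Theorems 3.1–3.3

Section IV-A passes to a continuous-time system. Section IV-B identifies its wealth and gives a growth criterion. Section IV-C transfers the criterion to the collective behavior. Section IV-D determines which portfolios are held in each theorem.

### A. Weak Convergence to a Switched Regret System

*Lemma 4.1:* Let a family satisfy (R), and let $n_0=n_0(\mu)\ge0$ be arbitrary. The processes $(\theta,R,\bar z)_{n_0+\lfloor t/\mu\rfloor}$ are tight. For every weak limit $(\theta,R,z)$, there is a filtration for which $\theta$ is Markov with generator $\kappa Q$, and an adapted process $x(t)$ of distributions on profiles, such that
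$$\dot R^k=w_k(\theta)r^k(x)-R^k,\qquad\dot z=x-z,\qquad R\le0. \tag{9}$$
Under (R′), the same holds with $(S,s)$ in place of $(R,r)$. If (M) also holds, then for almost every $t$ the marginals $x^k$ satisfy
$$x^k(j)>0\ \Longrightarrow\ S^k(j)=0. \tag{10}$$

*Proof:* This is the standard weak convergence argument [20]. Adjoin $Z^\mu(t)=\mu\sum_{n_0<n\le n_0+t/\mu}\mathbf e_{a_n}$. The processes $Z^\mu$, $R$ and $\bar z$ start in a bounded set and move by $O(\mu)$ per step. Hence they are tight, with Lipschitz limits. The interpolated chain is tight because it jumps with probability at most $\kappa\mu$ per step.

For each $j$, the process $I_{\{\theta_n=j\}}-\kappa\mu\sum_{n_0\le m<n}q_{\theta_mj}$ is an $\mathcal F_n$-martingale, bounded on bounded intervals of interpolated time. Its limit is therefore a martingale for the filtration generated by all the limit processes. This is the asserted Markov property.

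Let $x$ be the left derivative of the limit $Z$. In a Skorohod representation, $Z^\mu\to Z$ locally uniformly, and the regimes converge locally in $L^1$. The sums of the increments in (3) and (4) thus converge to the integrals in (9). Property (R) and continuity give $R\le0$. In the same way, (M) gives $\mathbb E\int_0^T\sum_jx^k(j)S^k(j)^-dt=0$, which proves (10). ■

Sections IV-B and IV-C apply equally to $(R,r)$ and to $(S,s)$.

### B. Stability of the Wealth Process

Define $\ell_k(R^k)=\sum_{i\ne j}\sigma^k(j)R^k(i,j)$ or, in the unconditional case, $\ell_k(S^k)=\sum_j\sigma^k(j)S^k(j)$. All coefficients of $\ell_k$ are positive, and $\ell_k(r^k(a))=-g_k(a)$. The *credit* of agent $k$, the *wealth* and the *portfolio* are
$$X_k=-\ell_k(R^k)\ge0,\qquad H=\sum_k\frac{X_k}{w_k(\theta)},\qquad b_k=\frac{X_k}{w_k(\theta)H}.$$
Because $R\le0$, we have $c|R|\le H\le C|R|$, and $H$ is bounded.

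By (9), $\dot X_k=w_k(\theta)g_k(x)-X_k$. By (2), between jumps of $\theta$,
$$\dot H=-H,\qquad\dot b_k=g_k(x)/H. \tag{11}$$
The credits are continuous. A jump from $i$ to $j$ therefore multiplies $H$ by
$$\sum_kb_k\,w_k(i)/w_k(j), \tag{12}$$
which is bounded above and away from zero. Thus $H$ is either identically zero or always positive. In the latter case, $\log H$ has drift $\kappa f_\theta(b)-1$.

When $H$ is small, $b$ moves quickly. We average over this motion by means of a *corrector*. This is a function $\Psi(R,\theta)$ with $|\Psi|\le CH$ that is Lipschitz in time between jumps of $\theta$.

*Lemma 4.2:* Let $\gamma_i$ be real numbers, $\Gamma=\sum_i\nu_i\gamma_i$, and $\Psi$ a corrector.

1) Suppose that $\kappa\Gamma<1$ and that, for almost every $t$ with $H>0$,
$$f_\theta(b)\le\gamma_\theta+\dot\Psi+CH. \tag{13}$$
Then $\mathbb EH(t)\le Ce^{-ct}$.

2) Suppose that $\kappa\Gamma>1$, that $R(0)\ne0$ is deterministic, and that, for almost every $t$,
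$$f_\theta(b)\ge\gamma_\theta+\dot\Psi-CH. \tag{14}$$
Then $\int_0^T\mathbb EH(t)\,dt\ge c(\kappa\Gamma-1)T-C$.

The constants are uniform over solutions of (9) that satisfy the hypotheses with common constants and a common bound on $|R(0)|$, with $R(0)$ fixed in part 2.

*Proof:* We may condition on $H(0)>0$. By irreducibility, there is a vector $h$ with $(Qh)_i=\Gamma-\gamma_i$. Put
$$G=\log H+h(\theta)-\kappa\Psi.$$
Then $G-\log H$ is bounded, and so are the jumps of $G$. The jumps of $\Psi$ are $O(H)$. By (11) and (12), the drift of $G$, meaning its derivative plus its jump compensator, is
$$\kappa\Gamma-1+\kappa\,[f_\theta(b)-\gamma_\theta-\dot\Psi]+O(H). \tag{15}$$

Under (14), this gives
$$\mathbb EG(T)-\mathbb EG(0)\ge(\kappa\Gamma-1)T-C\int_0^T\mathbb EH\,dt.$$
Since $G$ is bounded above, part 2 follows.

Under (13), for $0<\alpha\le1$ the drift of $e^{\alpha G}$ is at most $\alpha e^{\alpha G}(\kappa\Gamma-1+CH+C\alpha)$. Choose $\alpha$ and then $v_0>0$ so small that this is nonpositive whenever $e^{\alpha G}\le v_0$. Then $V=\min\{e^{\alpha G},v_0\}$ is a supermartingale. Since $H$ is bounded, $cH^\alpha\le V\le CH^\alpha$.

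By (11), there is a $T_0$ such that $Y:=V(t+T_0)/V(t)\le1/4$ whenever $\theta$ does not jump in $(t,t+T_0]$. This event has conditional probability at least $p=e^{-\kappa T_0}$. The identity
$$\sqrt Y=\tfrac12(1+Y)-\tfrac12(1-\sqrt Y)^2$$
gives $\mathbb E[\sqrt Y\mid\mathcal F_t]\le1-p/8$. Hence $\mathbb E\sqrt{V(t)}$ decays exponentially. Finally, $H\le C\sqrt V$. ■

### C. From Wealth to Collective Behavior

The wealth measures regrets weighted by the stakes, whereas $\epsilon(z)$ measures unweighted ones. The next lemma connects them.

*Lemma 4.3:* Let a family satisfy (R) in a harmonic game. If all its weak limits satisfy the hypotheses of Lemma 4.2(1), with common constants, then it tracks. If all its weak limits with $n_0=0$ satisfy the hypotheses of Lemma 4.2(2), with common constants, then it resonates.

*Proof:* By (2), $\sum_k\ell_k(r^k(z))=0$ for every $z$. The coefficients are positive, so
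$$c|r(z)|\le\epsilon(z)\le C|r(z)|. \tag{16}$$

The process $D^k=R^k/w_k(\theta)-r^k(z)$ satisfies $\dot D^k=-D^k$ between jumps. Its jumps have size at most $C|R|$ and occur at rate at most $\kappa$. Therefore
$$\mathbb E|r(z(t))|\le C\Big(e^{-t}+\mathbb E|R(t)|+\int_0^te^{-(t-\tau)}\,\mathbb E|R(\tau)|\,d\tau\Big). \tag{17}$$
The process $R^k-w_k(\theta)r^k(z)$ also decays at rate one between jumps, and its jumps have size at most $C|r(z)|$. So (17) remains true with $R$ and $r(z)$ interchanged.

In the first case, (16), (17) and Lemma 4.2 give $\mathbb E\epsilon(z(T))\le Ce^{-cT}$ for every weak limit. Take $\mu\to0$ with $\mu n\to\infty$, and apply Lemma 4.1 with $n_0=n-\lfloor T/\mu\rfloor$. This yields $\limsup\mathbb E\epsilon(\bar z_n)\le Ce^{-cT}$ for every $T$, so the family tracks.

In the second case, integrate the interchanged form of (17). With (16) and Lemma 4.2, this gives
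$$\frac1T\int_0^T\mathbb E\epsilon(z(t))\,dt\ge c(\kappa\Gamma-1)-C/T$$
for every weak limit with $n_0=0$. This proves (5). Only the constant in $C/T$ depends on $R_0$. ■

### D. Characterizing the Portfolio

*Proof of Theorem 3.1(1):* Take $\gamma_i=\max_bf_i(b)$ and $\Psi=0$ in (13), and apply Lemma 4.3. ■

*Proof of Theorem 3.1(2):* The proof has three steps.

*Step 1: Every transfer of credit is feasible.* We find arrays $c^k\ge0$ with $\ell_k(c^k)=1$, and a linear map $v\mapsto m(v)$ from $\{v\in\mathbb R^K:\sum_kv_k=0\}$ to signed measures of total mass zero, such that
$$r^k(m(v))=-v_kc^k\quad\text{for all }k. \tag{18}$$
Let $\sigma$ denote the product distribution of the completely mixed equilibrium, so that $r(\sigma)=0$.

In case (a), let $a$ be a profile that maximizes $B$. Since $B\ne0$ and $B$ has mean zero under $\sigma$, we have $B_a>0$. At $a$, no deviation helps agent 1 and no deviation hurts agent 2. So
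$$c^1=-r^1(a)/B_a\ge0,\qquad c^2=r^2(a)/B_a\ge0.$$
Both satisfy $\ell_k(c^k)=1$, since $g_1(a)=-g_2(a)=B_a$. Take $m(1,-1)=(\mathbf e_a-\sigma)/B_a$.

In case (b), put $\zeta_k=I_{\{a^k=2\}}-\sigma^k(2)$, and let $V_k>0$ be its variance under $\sigma$. Agent $k$'s gain from action 2 over action 1 is $\sum_{l\sim k}J_{kl}\zeta_l$, where $J_{kl}=-J_{lk}\ne0$. For an edge $\{k,l\}$, consider the signed measure $m_{kl}(a)=\sigma(a)\zeta_k\zeta_l$. By independence under $\sigma$:

- both entries of $r^k(m_{kl})$ equal $-J_{kl}V_kV_l$;
- both entries of $r^l(m_{kl})$ equal $J_{kl}V_kV_l$;
- the regrets of all other agents vanish.

So (18) holds with $c^k=(1,1)$ for transfers along one edge. The edges of a spanning tree give a basis of all transfers.

*Step 2: Rebalancing toward the Kelly portfolio.* Let $b^\star(i)$ maximize $f_i$. Start from $R^k(0)=-c^k$ and play
$$x=\sigma+m\big(\eta\,(b^\star(\theta)-b)\big),$$
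where $\eta>0$ is small enough for $x$ to be a distribution for all portfolios $b$. By (18), $R^k=-X_kc^k$ at all times. By (11),
$$\dot b=\eta\,(b^\star(\theta)-b)/H.$$
So $b$ stays in the simplex, and $R\le0$.

Let $L$ be a common Lipschitz constant of the $f_i$, and put $\Psi=(L/\eta)H|b-b^\star(\theta)|$. Then $\dot\Psi=-L|b-b^\star(\theta)|-\Psi$, and hence
$$f_\theta(b)\ge f_\theta(b^\star(\theta))+\dot\Psi.$$
This is (14) with $\Gamma=\Gamma_\star$.

*Step 3: Discrete time.* Drive the system of Step 2 by the path $\theta_{\lfloor t/\mu\rfloor}$. Draw $a_{n+1}$, independently of $\theta_{n+1}$ given $\mathcal F_n$, from the average of $x$ over $[n\mu,(n+1)\mu)$. This average is $\mathcal F_n$-measurable.

The difference between $R_n$ and the continuous solution at time $n\mu$ has two parts. One is a discounted sum of martingale differences of size $O(\mu)$. The other is a discounted sum of errors of expected size $O(\mu^2)$, which come from discretizing the exponential and from steps at which $\theta$ jumps. So the difference is $O(\sqrt\mu)$ in $L^1$, uniformly in $n$, and (R) holds. The same estimate holds for $\bar z_n$.

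On bounded intervals, the continuous solution depends continuously on the jump times of $\theta$. The weak limit with $n_0=0$ is therefore the process of Step 2, and Lemma 4.3 applies. ■

*Preparation for Theorems 3.2 and 3.3:* By Remark 2.1, both theorems concern a zero-sum game with matrix $B$ and a unique, completely mixed equilibrium $\sigma$. We have $B\sigma^2=0$ and $B^\top\sigma^1=0$. These vectors span the kernels of $B$ and $B^\top$, because another kernel vector could be used to perturb the equilibrium.

Write $u=\sum_ax(a)B_a$. Then $g_1(x)=-g_2(x)=u$, and (11) becomes $\dot b=u/H$. Define the scores $y^k=S^k+X_k\mathbf 1$. From (9),
$$\dot y^1=w_1Bx^2-y^1,\qquad\dot y^2=-w_2B^\top x^1-y^2. \tag{19}$$
The definition of $X_k$, the inequality $S\le0$, and (10) give, respectively,
$$\sigma^k\cdot y^k=0,\qquad y^k\le X_k\mathbf 1,\qquad x^k\cdot y^k=X_k. \tag{20}$$

*Proof of Theorem 3.2:* Suppose $H>0$. We first show that $0<b<1$ for almost every $t$. At almost every time with $X_1=0$, we have $y^1=0$ and $\dot y^1=0$. Then $Bx^2=0$ by (19), so $x^2=\sigma^2$. By (10), $S^2=0$, which contradicts $H>0$. The same argument applies to $X_2$.

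On an interval where $0<b<1$, each $S^k$ is nonzero and nonpositive. By (10) and continuity, it has exactly one zero entry, and this entry does not change on the interval. So $x=\mathbf e_a$ for the profile $a=a(S)$ of these entries, and $u=B_a\ne0$.

Put $\gamma_i=\int_0^1f_i(b)\,db$ and
$$\Psi=\frac H{B_{a(S)}}\int_0^b[f_\theta(v)-\gamma_\theta]\,dv,$$
with $\Psi=0$ when $b\in\{0,1\}$. The integral vanishes at both endpoints, so $\Psi$ is continuous between jumps. Where $0<b<1$,
$$\dot\Psi=f_\theta(b)-\gamma_\theta-\Psi.$$
This derivative is bounded, and $\Psi$ vanishes elsewhere, so $\Psi$ is a corrector. Both (13) and (14) hold with $\Gamma=\Gamma_{\rm u}$. Lemma 4.3 completes the proof. ■

*Proof of Theorem 3.3:* With more actions, the distribution of $b$ is no longer explicit. We control its first two moments through an analogue of the virial identity of mechanics.

Put $W=(y^2)^\top B^\dagger y^1$. The matrices $BB^\dagger$ and $B^\dagger B$ are the orthogonal projections onto $(\sigma^1)^\perp$ and $(\sigma^2)^\perp$. So (19) and (20) give
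$$\dot W=w_1\,x^2\cdot y^2-w_2\,x^1\cdot y^1-2W=w_1X_2-w_2X_1-2W.$$
Also $|W|\le\beta X_1X_2$ by (20). Hence $\Psi_1=W/(w_1w_2H)$ satisfies
$$|\Psi_1|\le\beta\,b(1-b)H,\qquad\dot\Psi_1=1-2b-\Psi_1. \tag{21}$$

For the first claim, concavity and (21) give
$$f_\theta(b)\le f_\theta(\tfrac12)+f_\theta'(\tfrac12)(b-\tfrac12)\le f_\theta(\tfrac12)-\tfrac12f'_\theta(\tfrac12)\,\dot\Psi_1+CH.$$
This is (13) with $\Gamma=\Gamma_{1/2}$.

For the second claim, put $\Psi_2=(1-2b)\Psi_1$. By (21),
$$\dot\Psi_2=(1-2b)^2-\Psi_2-\frac{2u\Psi_1}H\ge1-2N\,b(1-b)-CH. \tag{22}$$
Let $L_i=f_i(\frac12)-\frac12[f_i(0)+f_i(1)]\ge0$. The difference between $f_i$ and its chord is concave, vanishes at $0$ and $1$, and equals $L_i$ at $\frac12$. It is therefore at least $2L_i\min\{b,1-b\}\ge2L_ib(1-b)$. Thus
$$f_i(b)\ge\frac{f_i(0)+f_i(1)}2+\frac{f_i(0)-f_i(1)}2\,(1-2b)+2L_i\,b(1-b).$$
Substituting (21) and (22) gives (14) with
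$$\gamma_i=\frac{f_i(0)+f_i(1)}2+\frac{L_i}N,\qquad\Psi=\frac{f_\theta(0)-f_\theta(1)}2\,\Psi_1-\frac{L_\theta}N\,\Psi_2.$$
Since $\sum_i\nu_if_i(0)=\sum_i\nu_if_i(1)=0$, we obtain $\Gamma=\Gamma_{1/2}/N$. The unconditional form of Lemma 4.3 proves both claims. ■

## V. Numerical Example

Take the two-state chain used in [1], with $q_{12}=q_{21}=\frac12$. Let the stakes of two agents be $(\Lambda,1)$ in one regime and $(1,\Lambda)$ in the other, with $\Lambda>1$. With $d=\log\Lambda$,
$$\Gamma_\star=\tfrac12d,\qquad\Gamma_{1/2}=\tfrac12\log\cosh d,\qquad\Gamma_{\rm u}=\tfrac12(d\coth d-1).$$
Table I evaluates the resulting thresholds from these formulas.

**TABLE I. Thresholds for $\kappa=\rho/\mu$**

| $\Lambda$ | $1/\Gamma_\star$ (Theorem 3.1) | $1/\Gamma_{1/2}$ (Theorem 3.3) | $1/\Gamma_{\rm u}$ (Theorem 3.2) |
|---|---|---|---|
| 2 | 2.89 | 8.96 | 12.88 |
| 5 | 1.24 | 2.09 | 2.69 |
| 20 | 0.668 | 0.868 | 0.995 |

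Consider matching pennies with $\rho=\mu$, played by Algorithm 1 under the conditions of Proposition 3.1(2). The collective behavior tracks for $\Lambda=19$. For $\Lambda=20$, it resonates from nonzero initial regrets. In both cases the unique CE is the uniform distribution at all times.

For small $d$, the rate $\Gamma_\star$ is of order $d$, while $\Gamma_{\rm u}\sim d^2/6$. Regret matching thus tolerates much faster switching than its regret guarantee alone can certify.

## VI. Discussion

Motion of the CE polytope is not the only obstacle to tracking. In harmonic games, fluctuating stakes can create negative regret, which then pays for play outside the polytope. The relevant comparison is between the step-size and a portfolio growth rate.

Two design rules follow from (7) and Theorem 3.1. If all stakes change by a common factor, then $\Gamma_\star=0$ and every $\kappa$ is safe. If no agent's stake varies by more than a factor $\Lambda$, then $\Gamma_\star\le\log\Lambda$, so $\kappa\log\Lambda<1$ suffices on any graph. An agent that can identify its stake can also divide it out.

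The results leave several cases open. We do not treat equality at the thresholds or games that are not harmonic. For Algorithm 1 with more than two actions, more than two agents, or exploration that is not $o(\mu)$, we prove only the sufficient condition of Theorem 3.1. Finally, (5) lets $\mu\to0$ first and starts from nonzero regrets. Above the threshold, we do not determine the stationary behavior at fixed $\mu$. It may depend on how a particular algorithm acts when all its regrets are very small.

## Appendix: Proof of Proposition 3.1

*Part 1.* We adapt the freezing argument of [2]. Fix $k$ and drop it from the notation where possible. Put $\eta=\mu/\delta$ if there are global payoffs, and $\eta=\mu$ otherwise.

Condition on $\mathcal F_n$, on $\theta_{n+1}$ and on $a_{n+1}^{-k}$. Then $\hat r_{n+1}$ has the same mean as $w_k(\theta_{n+1})r^k(a_{n+1})$. Since $\psi_n(j)\ge\delta/A^k$, we also have $\mathbb E|\hat r_n|\le C$ and $\mu\,\mathbb E|\hat r_n|^2\le C\eta$. Consequently,
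$$\mathbb E|\hat R_n-R_n|^2\le C\eta,\qquad\mathbb E|\hat R_{n+1}-\hat R_n|\le C\mu. \tag{23}$$

Let $\varphi(y)=\int_0^y\min\{\tau^+/\xi,1/A^k\}\,d\tau$ and $V_n=\sum_{i\ne j}\varphi(\hat R_n(i,j))$, so that $V_0=0$. The function $\varphi$ is convex and vanishes at zero. Its derivative is Lipschitz and satisfies $|\varphi'((1-\mu)y)-\varphi'(y)|\le\mu$. Therefore
$$\mathbb EV_{n+1}\le(1-\mu)\mathbb EV_n+\mu\,\mathbb EF_n+C\mu\eta, \tag{24}$$
where $F_n$ is the bounded variable
$$F_n=\sum_{j\ne a^k_{n+1}}\varphi'\big(\hat R_n(a^k_{n+1},j)\big)\big[U^k(j,a^{-k}_{n+1};\theta_{n+1})-U^k(a_{n+1};\theta_{n+1})\big].$$

Let $m=\lceil\mu^{-2/5}\rceil$ and $n\ge m$. Freeze the regime and all agents' estimates at time $n-m$. By (6) and (23), the next $m+1$ profiles can be coupled with conditionally independent Markov chains that use the frozen transition matrices. The coupling fails with probability at most $Cm^2\mu$. Freezing the regime and the estimate inside $F_n$ costs a further $Cm\mu$.

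Let $P$ be agent $k$'s frozen matrix. Off the diagonal, $P(i,j)=\varphi'(\hat R_{n-m}(i,j))+O(\delta)$. By independence, the frozen conditional mean of $F_n$ is a coordinate of $P^{m+1}(P-I)\bar U$, up to $O(\delta)$. Here $\bar U$ is the bounded vector of expected payoffs against the other frozen chains.

By (6), $P(i,i)\ge1/A^k$. So $P=\frac1{A^k}I+(1-\frac1{A^k})P'$ for a stochastic matrix $P'$. Expanding binomially bounds $\|P^{m+2}-P^{m+1}\|$ by the $\ell^1$ distance between two consecutive binomial laws, which is $O(m^{-1/2})$. Hence
$$\mathbb EF_n\le C(m^{-1/2}+m^2\mu+\delta)\le C(\mu^{1/5}+\delta).$$

The first $m$ steps contribute at most $Cm\mu$ to (24). It follows that $\sup_n\mathbb EV_n\le C(\mu^{1/5}+\delta+\eta)\to0$. Since $y^+\le C(\varphi(y)+\sqrt{\varphi(y)})$, this and (23) prove (R).

*Part 2.* Here $\hat R=R$. Let $j=a^k_{n+1}$, and let $i$ be the other action, so that $S_n^k(j)=R_n^k(i,j)$. While the agent plays $j$, this entry is only multiplied by $1-\mu$ at each step.

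Fix $T$, and consider the last $\lceil T/\mu\rceil$ transitions up to time $n+1$, or all of them if there are fewer. The probability that one of them is a switch made with nonpositive regret is at most $\delta\lceil T/\mu\rceil\to0$. Outside that event there are two cases.

- The last switch to $j$ lies in the window. Then the entry was positive at that switch and is still positive.
- There is no switch in the window. Then the entry is $O(e^{-T})$, and it is zero if the window reaches time $0$.

Letting $\mu\to0$ and then $T\to\infty$ proves (M).

*Part 3.* Put $\Phi_n=\lambda\log\sum_j\exp(S_n^k(j)/\lambda)$. Then $\Phi_0=O(\lambda)$, $\max_jS^k_n(j)\le\Phi_n$, and $\psi_{n+1}\cdot S_n^k=\Phi_n+O(\lambda)$. Taylor's formula gives
$$\Phi_{n+1}=(1-\mu)\Phi_n+\mu\,w_k(\theta_{n+1})\,\psi_{n+1}\cdot s^k(a_{n+1})+O(\mu\lambda+\mu^2/\lambda).$$
The middle term is a martingale difference of size $O(\mu)$. Hence
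$$\sup_n\mathbb E|\Phi_n|\le C(\lambda+\mu/\lambda+\sqrt\mu)\to0.$$
This proves (R′). It also shows that $\mathbb ES^k_n(a^k_{n+1})\to0$ uniformly in $n$. Together with (R′), this gives (M). ■
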